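# Greedy Sampling for k-Determinantal Point Processes Can Have Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Determinantal point processes of fixed size ($k$-DPPs) are negatively dependent for every kernel, so averages over their points concentrate. A cheap substitute draws each point in proportion to the posterior variance of a Gaussian process. Grosse et al. (2024) proved that this greedy sampler attains a near-optimal diversity score. We ask how much of the negative dependence it inherits, and show that in general it inherits none. For one smooth kernel on $[0,1]$, the mean of the first $k$ points converges to $1/2$ in about half of all runs and to $9/16$ in about half. The sum of the points thus has variance of order $k^2$, against at most $k/4$ for the $k$-DPP. More generally, the greedy sampler can simulate any randomized Boolean circuit with polylogarithmic overhead. Consequently its inclusion probabilities are #P-hard to compute and sampling from it is P-hard. We also prove that it does concentrate when the domain is loosely filled.

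## 1 INTRODUCTION

Determinantal point processes assign to a set of points a probability proportional to the determinant of its kernel matrix. Their points repel each other in a strong sense. Including one point never makes another more likely, and the number of points in a region fluctuates by at most the square root of the sample size. These facts hold for every kernel and explain much of the appeal of DPPs for designs, minibatches and Monte Carlo estimates.

Exact sampling can be expensive. Grosse et al. (2024) therefore replace the $k$-DPP by a greedy process, which is also the pivot rule of randomly pivoted Cholesky. They prove a $(1-1/e)$ guarantee for an entropy-based score and note that it does not compare the two distributions. Their experiments suggest that exactness matters little, provided some repulsiveness remains. This raises our question: *what constraints on the dependence between points survive the greedy approximation?*

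We give three results. The greedy sampler can violate the law of large numbers, because the inclusion of a single point can bias all later draws (Theorem 1). Its restriction to a chosen set of points can approximate any distribution, and efficiently so if a small circuit generates that distribution (Theorem 2). Finally, its averages concentrate when $k$ is small relative to the effective rank of the kernel (Theorem 3).

We recall the two processes in §2, describe our method and results in §3, and draw computational consequences in §4. Earlier work is discussed in §5. Complete proofs are in the appendix.

## 2 k-DPPs AND GREEDY SAMPLING

Let $\mathrm L$ be a positive semi-definite matrix of rank at least $k$, indexed by a set $\mathbb X$ of $N$ points. The $k$-DPP gives a $k$-subset $\mathrm X$ probability proportional to $\det \mathrm L_{\mathrm{XX}}$. The greedy sampler extends its current set $S$ by a point drawn from

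$$\pi_{\rm greedy}(x\mid S)\;\propto\; v(x\mid S):=\mathrm L_{xx}-\mathrm L_{xS}\mathrm L_{SS}^{-1}\mathrm L_{Sx}. \tag{1}$$

We write $G_k=\{x_1,\dots,x_k\}$ for its first $k$ points. The same rule applies on a countable set if $\operatorname{tr}\mathrm L<\infty$. For a continuous kernel $\ell$ on $[0,1]$, Eq. (1) is a density with respect to Lebesgue measure.

Every $k$-DPP is strongly Rayleigh (Borcea et al., 2009; Anari et al., 2016). In particular, any two inclusion events are negatively correlated, and the number of points in any subset is distributed as a sum of $k$ independent Bernoulli variables. A function $\varphi\colon\mathbb X\to[0,1]$ is an average of indicators, so

$$\operatorname{Var}_{k\text{-DPP}}\Big(\sum_{x\in \mathrm X}\varphi(x)\Big)\le \frac k4 . \tag{2}$$

By refining a grid, Eq. (2) extends to continuous $\ell$ and $\varphi$ on $[0,1]$.

## 3 DEPENDENCE IN GREEDY SAMPLES

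We explain the source of long-range dependence in §3.1, set up our tools in §3.2, and state the results in §3.3.

### 3.1 Motivation

Suppose two points carry almost the same information. The sampler takes one of them, with odds given by their variances. The other keeps a small posterior variance, which can compete with a third point at a finer scale, and so on. This produces a sequence of contests in which the point that is *not* drawn stays on.

Let the $j$-th challenger have weight $j^2$. The initial point is then never drawn with positive probability, since $\sum_j j^{-2}<\infty$. If it is drawn, its replacement is about as strong as the next challenger, and replacements are likely to continue forever. The process thus remembers one bit. Since greedy draws depend on the order in which directions are removed, this bit can leave a small trace in every round.

### 3.2 Method

We use kernels $\mathrm L=\sum_l\omega_l f_lf_l^\top$ with linearly independent, finitely supported *features* $f_l\colon\mathbb X\to\mathbb R$ and rapidly decreasing weights $\omega_l$. For these, the greedy sampler is close to the following *pivot process*, a randomized form of Gaussian elimination with partial pivoting.

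Suppose $f_1,\dots,f_j$ have been processed, giving a set $S$ of $j$ pivots. The *residual* $[g]$ of a function $g$ is the unique function in $g+\operatorname{span}(f_1,\dots,f_j)$ that vanishes on $S$. The *strength* of $g$ is $\|[g]\|^2$. To *draw from* a function $r$ means to choose $x$ with probability $r(x)^2/\|r\|^2$. The next pivot $x$ is drawn from $r=[f_{j+1}]$, and residuals are updated by

$$[g]\;\leftarrow\;[g]-\frac{[g](x)}{r(x)}\,r. \tag{3}$$

A pivot therefore changes only those residuals whose support contains it.

Our basic operation is a *duel*. Let $g,g'$ have strengths $s,s'>0$ and residuals with disjoint supports, and append the feature $g-g'$. With probability $s/(s+s')$ the pivot is drawn from $[g]$, and by Eq. (3) the residual of $g$ becomes the former $[g']$. Otherwise the pivot is drawn from $[g']$, and $[g]$ is unchanged. In both cases $g$ ends up with the residual that was not drawn from.

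### 3.3 Results

**Theorem 1.** *There is a $C^\infty$ positive semi-definite kernel on $[0,1]$ whose greedy sequence satisfies*

$$\Pr\Big(\frac1k\sum_{i\le k}x_i\to\frac12\Big)\ge0.49\qquad\text{and}\qquad\Pr\Big(\frac1k\sum_{i\le k}x_i\to\frac9{16}\Big)\ge0.49 .$$

*In particular, $\operatorname{Var}(\sum_{i\le k}x_i)\ge k^2/1100$ for all large $k$.*

The order $k^2$ is the largest possible, and should be compared with Eq. (2). The proof implements §3.1 with three new points per round.

Each round gives a noisy copy of the stored bit. Duels and sums of functions act as AND and OR gates on strengths, and these gates can remove the noise. This leads to our main result. The size of a circuit counts its inputs, outputs and gates of fan-in at most two.

**Theorem 2.** *Let a Boolean circuit have size $n$, depth $d$ and $r$ outputs, and let $\mu$ be the law of its output when the inputs are independent fair bits or constants. Given $\delta\in(0,1/2]$, one can compute in time $\operatorname{poly}(n,\log(1/\delta))$ a rational positive semi-definite matrix $\mathrm L$ of some rank $k$ on $N=O(n\log^6(n/\delta))$ points, together with points $z_1,\dots,z_r$, such that the law of*

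$$\big(\mathbf 1\{z_1\in G_k\},\dots,\mathbf 1\{z_r\in G_k\}\big)$$

*is within total variation distance $\delta$ of $\mu$. The ratio $\kappa$ of the largest to the smallest nonzero eigenvalue of $\mathrm L$ satisfies $\log\kappa\le(d\log(n/\delta))^{O(1)}$.*

**Corollary 1.** *Every distribution on $\{0,1\}^r$ is a limit of laws of inclusion indicators of greedy samplers. This remains true for the square-exponential kernel with any fixed length-scale, on finite subsets of $[0,1]^D$ with $D$ unrestricted.*

The kernel of Theorem 1 has factorially decaying weights. Almost the same variance is possible with a much milder spectrum.

**Corollary 2.** *For infinitely many $k$ there are a matrix with $\kappa\le\exp((\log k)^{O(1)})$ and a subset $A$ such that $\operatorname{Var}|G_k\cap A|=\Omega(k^2/\log^{12}k)$.*

Grosse et al. (2024) suggest that greedy and exact sampling differ mainly when the domain is tightly packed. Our last theorem confirms that large fluctuations require such packing.

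**Theorem 3.** *Let $\mathbb X$ be finite and suppose $\rho:=(k-1)\lambda_{\max}(\mathrm L)/\operatorname{tr}\mathrm L<1$. For $\varphi\colon\mathbb X\to[0,1]$, the sum $\Phi=\sum_{x\in G_k}\varphi(x)$ satisfies, for all $u>0$,*

$$\operatorname{Var}\Phi\le\frac{k}{4(1-\rho)^2},\qquad \Pr(|\Phi-\mathbb E\Phi|\ge u)\le2e^{-2(1-\rho)^2u^2/k}.$$

## 4 COMPUTATIONAL CONSEQUENCES

Inclusion probabilities of a $k$-DPP are ratios of coefficients of characteristic polynomials, so they can be computed in polynomial time. A $k$-DPP can also be sampled to small total variation error in polylogarithmic time on polynomially many processors (Anari et al., 2023, 2024). In both respects, the approximation is harder than the process it approximates, under standard complexity assumptions.

**Corollary 3.** *Let a rational matrix $\mathrm L$, an integer $k$ and a point $z$ be given in binary.*

1. *Computing $\Pr(z\in G_k)$ is #P-hard.*
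2. *Distinguishing $\Pr(z\in G_k)\ge0.9$ from $\Pr(z\in G_k)\le0.1$ is P-hard under NC reductions. Hence, if $G_k$ can be sampled to total variation error $1/5$ in polylogarithmic time on polynomially many processors, every problem in P has a bounded-error algorithm with such resources.*

Resources are measured against the input length, and the hard instances may have exponentially large $\kappa$.

## 5 RELATED WORK

The rule in Eq. (1) appears as adaptive sampling in Deshpande and Vempala (2006), as a DPP sampler in Hennig and Garnett (2016), and as randomly pivoted Cholesky in Chen et al. (2025). Deshpande and Vempala show that it gives each set at most $k!$ times its $k$-DPP probability. Recent analyses bound the residual trace (Epperly, 2026; Divan and Gilles, 2026) or the error of optimally weighted quadrature (Epperly and Moreno, 2023). Those guarantees apply to our kernels too. They do not control unweighted averages, and a factor $k!$ is too large to transfer the concentration inequalities for strongly Rayleigh measures (Pemantle and Peres, 2014).

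Regarding dependence, the closest work concerns diagonal $\mathrm L$, where Eq. (1) is weighted sampling without replacement. Alexander (1989) showed that two inclusion events can then be positively correlated. Ben-Hamou et al. (2018) proved sub-Gaussian concentration in that setting. We know of no earlier example in which the greedy sampler has superlinear variance, and of no earlier universality result.

Gaussian elimination with deterministic pivoting is P-complete (Vavasis, 1989), and Leoncini et al. (1999) prove related results for other factorizations. We take from this work the idea of encoding circuits in pivot choices. Deterministic rules compare magnitudes exactly, whereas our comparisons are noisy, and the main difficulty is to copy a bit. The pivot process of §3.2 is also studied by Shah and Urschel (2026), who show that it can produce large entry growth.

Our error reduction uses the amplification method of Moore and Shannon (1956) and Valiant (1984). Corollary 1 uses the simplest case of the flat limit of a kernel (Barthelmé and Usevich, 2021). Theorem 3 follows the coupling approach to concentration (e.g., Chazottes et al., 2007).

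## 6 CONCLUSION

The greedy sampler can produce any pattern of dependence on a subset of its domain, so a good diversity score does not imply the stability of $k$-DPP averages. Applications that rely on this stability need a further assumption, such as the one in Theorem 3. Our examples are worst-case constructions in exact arithmetic. We do not know whether superlinear variance can occur with polynomially bounded $\kappa$, or for a stationary kernel on a regular grid.

## References

K. S. Alexander. A counterexample to a correlation inequality in finite sampling. *Ann. Statist.*, 17(1):436–439, 1989.

N. Anari, S. Oveis Gharan, and A. Rezaei. Monte Carlo Markov chain algorithms for sampling strongly Rayleigh distributions and determinantal point processes. *COLT*, 2016.

N. Anari, Y. Huang, T. Liu, T.-D. Vuong, B. Xu, and K. Yu. Parallel discrete sampling via continuous walks. *STOC*, 2023.

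N. Anari, S. Chewi, and T.-D. Vuong. Fast parallel sampling under isoperimetry. arXiv:2401.09016, 2024.

S. Barthelmé and K. Usevich. Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.*, 42(1), 2021.

A. Ben-Hamou, Y. Peres, and J. Salez. Weighted sampling without replacement. *Braz. J. Probab. Stat.*, 32(3):657–669, 2018.

J. Borcea, P. Brändén, and T. M. Liggett. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.*, 22(2), 2009.

J.-R. Chazottes, P. Collet, C. Külske, and F. Redig. Concentration inequalities for random fields via coupling. *Probab. Theory Related Fields*, 137, 2007.

Y. Chen, E. N. Epperly, J. A. Tropp, and R. J. Webber. Randomly pivoted Cholesky: Practical approximation of a kernel matrix with few entry evaluations. *Comm. Pure Appl. Math.*, 78, 2025.

A. Deshpande and S. Vempala. Adaptive sampling and fast low-rank matrix approximation. *APPROX-RANDOM*, 2006.

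R. Divan and M. A. Gilles. Convergence rates of randomly pivoted methods for low-rank approximation. arXiv:2609.06287, 2026.

E. N. Epperly. A new analysis of the randomly pivoted Cholesky algorithm. arXiv:2608.20633, 2026.

E. N. Epperly and E. Moreno. Kernel quadrature with randomly pivoted Cholesky. arXiv:2306.03955, 2023.

J. Grosse, R. Fischer, R. Garnett, and P. Hennig. A greedy approximation for k-determinantal point processes. *AISTATS*, 2024.

P. Hennig and R. Garnett. Exact sampling from determinantal point processes. arXiv:1609.06840, 2016.

R. E. Ladner. The circuit value problem is log space complete for P. *SIGACT News*, 7(1), 1975.

M. Leoncini, G. Manzini, and L. Margara. Parallel complexity of numerically accurate linear system solvers. *SIAM J. Comput.*, 28(6), 1999.

E. F. Moore and C. E. Shannon. Reliable circuits using less reliable relays. *J. Franklin Inst.*, 262, 1956.

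R. Pemantle and Y. Peres. Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. *Combin. Probab. Comput.*, 23(1), 2014.

R. Shah and J. Urschel. Entry growth in Gaussian elimination. arXiv:2608.19189, 2026.

L. G. Valiant. Short monotone formulae for the majority function. *J. Algorithms*, 5(3), 1984.

S. A. Vavasis. Gaussian elimination with pivoting is P-complete. *SIAM J. Discrete Math.*, 2(3), 1989.

---

# Supplementary Materials

## A PROOFS

We write $e_x$ for the indicator of a point $x$. A point is *fresh* if it has not been used earlier in the construction.

### A.1 From the Pivot Process to the Greedy Sampler

**Lemma 1.** *Let $\mathrm L=\sum_l\omega_lf_lf_l^\top$ have finite trace. Suppose the features indexed by $J$ have been processed, with pivot set $S$. Let $P$ index some unprocessed features of common weight $\omega$ whose residuals $r_p=f_p+\sum_{i\in J}c_{pi}f_i$ have pairwise disjoint supports. Put*

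$$\gamma=\max_{p\in P}\sum_{i\in J}c_{pi}^2\frac{\omega}{\omega_i},\qquad \gamma'=\frac{\sum_{l\notin J\cup P}\omega_l\|[f_l]\|^2}{\omega\sum_{p\in P}\|r_p\|^2}.$$

*Then $\pi_{\rm greedy}(\cdot\mid S)$ is within total variation distance $\gamma+\gamma'$ of the distribution proportional to $\sum_{p\in P}r_p^2$.*

*Proof.* The posterior variance is the least error of a linear prediction:

$$v(x\mid S)=\min_{u\in\mathbb R^S}\sum_l\omega_l\Big(f_l(x)-\sum_{s\in S}u_sf_l(s)\Big)^2 .$$

There is a $u$ with $[g](x)=g(x)-\sum_su_sg(s)$ for all $g$. This choice gives $v(x\mid S)\le\sum_{l\notin J}\omega_l[f_l](x)^2$, and so

$$\sum_xv(x\mid S)\le(1+\gamma')\,\omega\sum_p\|r_p\|^2.$$

Since $r_p$ vanishes on $S$, we have $r_p(x)=r_p(x)-\sum_su_sr_p(s)$ for every $u$. Expanding $r_p$ in the features and applying Cauchy–Schwarz gives $r_p(x)^2\le(1+\gamma)v(x\mid S)/\omega$. At most one $r_p(x)$ is nonzero, so the same bound holds for $\sum_pr_p(x)^2$. Hence

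$$\pi_{\rm greedy}(x\mid S)\ge\frac{1}{(1+\gamma)(1+\gamma')}\cdot\frac{\sum_pr_p(x)^2}{\sum_p\|r_p\|^2},$$

and the first factor is at least $1-\gamma-\gamma'$. ∎

**Lemma 2.** *Let $k$ independent features on $N$ points be divided into $T$ consecutive levels. Let $M\ge\max(2,N/\sqrt\delta)$ bound their norms. Suppose that, with probability at least $1-\delta$, at the start of every level the residuals of its features have pairwise disjoint supports and norms at least $1/M$. Give level $t$ the weight $\varepsilon^t$, where $\varepsilon=M^{-16T^2}$. Then $G_k$ is within total variation distance $3\delta$ of the pivot set, and $\kappa\le M^{O(T^3)}$.*

*Proof.* Let $r_p$ be the residual of $f_p$ at the start of its level, and let $x_p$ be its pivot. When supports are disjoint, the pivots of a level are independent draws from the $r_p$. We may therefore process the level in random order, choosing each next feature with probability proportional to $\|r_p\|^2$. The next point then has the distribution in Lemma 1, with $P$ the remainder of the level.

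All pivots satisfy $|r_p(x_p)|\ge\|r_p\|/M$, except with probability $kN/M^2\le\delta$. Stop the process if this condition or the hypothesis fails. The following bounds hold until then.

Processing all or part of a level replaces $[g]$ by $[g]-\sum_p\mu_pr_p$, with $\mu_p=[g](x_p)/r_p(x_p)$. By disjointness, the subtracted sum has norm at most $M\|[g]\|$. Since $1+M\le M^2$, at all times

$$\|[g]\|\le M^{2T}\|g\|,\qquad|\mu_p|\le M^{2T+2}\|g\|. \tag{4}$$

In particular, $r_p$ equals $f_p$ minus a combination of fewer than $M$ residuals from earlier levels, with coefficients at most $M^{2T+3}$. By induction, its expansion in the features involves only $f_p$ and earlier levels, and has $\ell^1$-norm at most $M^{(2T+4)T}\le B:=M^{6T^2}$.

In Lemma 1 we thus have $\gamma\le\varepsilon B^2$ and $\gamma'\le\varepsilon M^{4T+5}\le\varepsilon B^2$. Coupling the processes step by step costs at most $2k\varepsilon B^2\le M^{-2}\le\delta$. Together with the two stopping events, this gives $3\delta$.

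Finally, any $g=\sum_lc_lf_l$ has final residual zero, so $g=\sum_p\mu_pr_p$ along an unstopped run. Eq. (4) gives $\|c\|_1\le M^{2T+3}B\|g\|\le B^2\|g\|$. The nonzero eigenvalues of $\mathrm L$ therefore lie between $\varepsilon^TB^{-4}$ and $M^3$. (An unstopped run exists when $\delta<1/2$, the only case we use.) ∎

### A.2 Probes

Let $y$ have strength $s>0$, let $t>0$ and $w\in\{1,2\}$, and take a *block* of fresh points $a,b,c$. Put

$$\alpha=e_a-e_b,\qquad\beta=e_b-we_c,\qquad\psi_a=\beta,\quad\psi_b=\alpha+\beta,\quad\psi_c=\alpha.$$

Each $\psi_x$ is supported on the two block points other than $x$. A *probe* of $y$ appends the feature $y-t\alpha$ and then the feature $\beta$.

**Lemma 3.** *Let $q=s/(s+2t^2)$, and let $[y]$ denote the residual before the probe. A probe has three possible outcomes.*

1. *A pivot is drawn from $[y]$, and then a pivot $x$ from $\beta$. The residual of $y$ becomes $t\psi_x$.*
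2. *A pivot $x$ is drawn from $\alpha$, and then a pivot from $\psi_x$. The residual of $y$ is unchanged.*
3. *The pivot $x=b$ is drawn from $\alpha$, and then a pivot from $[y]$. The residual of $y$ becomes $t\psi_b$.*

*Outcome 1 has probability $q$. Otherwise $x$ is uniform on $\{a,b\}$, and given $x=b$, outcome 3 has probability $s/(s+(1+w^2)t^2)\le q$.*

*Proof.* The first feature is a duel between $y$ and $t\alpha$. If its pivot is drawn from $[y]$, the residual of $y$ becomes $t\alpha$, while $[\beta]=\beta$. By Eq. (3), a second pivot $c$ leaves $t\alpha$ unchanged, and a second pivot $b$ turns it into $t(\alpha+\beta)$.

If the first pivot is $a$, then $[\beta]=\psi_a$. If it is $b$, Eq. (3) gives $[\beta]=\psi_b-[y]/t$, so the second step is a duel between $y$ and $t\psi_b$. ∎

### A.3 Proof of Theorem 1

**The features.** Take the countable set consisting of a point $o$ and blocks $\{a_j,b_j,c_j\}$, $j\ge1$. Let $y=\sigma e_o$. In round $j$, probe $y$ with block $j$, using $w=1$ and $t_j=j+j_0$. Thus $f_{2j-1}=y-t_j\alpha_j$ and $f_{2j}=\beta_j$. Choose the positive integer $j_0$ so that $\sum_j(4/5)^{\lfloor\sqrt{t_j}\rfloor}\le0.005$.

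**Two phases.** Let $q_j$ be the value of $q$ in round $j$. Call a round a *renewal* if it has outcome 1 or 3. Until the first renewal, $q_j=\sigma^2/(\sigma^2+2t_j^2)$, which is summable. The probability of never renewing is the product of $(1-q_j)(1-q_j/2)$ over these values. It is continuous in $\sigma$, with limits $1$ at zero and $0$ at infinity. Choose $\sigma$ to make it $1/2$. On this event, $q_j\to0$.

A renewal in round $i$ sets the strength of $y$ to $2t_i^2$. Until the next renewal, $q_j=t_i^2/(t_i^2+t_j^2)$, which is at least $1/5$ for $j\le i+\sqrt{t_i}$. By the choice of $j_0$, with probability at least $0.995$ every renewal $i$ is followed by another within $\sqrt{t_i}$ rounds. If this holds and some renewal occurs, then $q_j\to1/2$. So $q_j\to1/2$ with probability at least $0.495$.

**The averages.** Give $a_j,b_j,c_j$ the values $1,\tfrac12,0$. By Lemma 3, the first pivot $x$ of block $j$ occurs in round $j$. It is uniform on $\{b_j,c_j\}$ with probability $q_j$, and uniform on $\{a_j,b_j\}$ otherwise. Its value $U_j$ has conditional mean $3/4-q_j/2$.

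The second pivot of the block, whenever it occurs, is drawn from $\psi_x$ and so is uniform on the other two points. We may select it in round $j$ by an independent fair coin, because this choice affects no later strength. Let $W_j$ be the total value of the two points. Given the earlier rounds and their coins,

$$\mathbb E\,W_j=\mathbb E\Big[U_j+\frac{3/2-U_j}{2}\Big]=\frac98-\frac{q_j}4 .$$

By the strong law for bounded martingale differences, $\frac1n\sum_{j\le n}(W_j-9/8+q_j/4)\to0$ almost surely. The first $2n$ pivots are the points counted in $W_1,\dots,W_n$, except that $o$ may replace one of them. The average value of the pivots therefore tends to $9/16$ if $q_j\to0$, and to $1/2$ if $q_j\to1/2$.

**The weights.** By Lemma 3 and its proof, there is a constant $C$ such that $\|[f_l]\|^2\le Cl^2$ at all times before $f_l$ is processed. Only $f_{2j-1}$ is nonzero at $a_j$, and only $f_{2j}$ is nonzero at $c_j$. Both entries have modulus at least one. Hence the coefficient vector of any combination of features has norm at most that of the combination. In particular $\|[f_l]\|\ge1$.

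Take $\omega_l=\varepsilon^l/(l!)^5$ with $\varepsilon<1$. At step $l$, Lemma 1 with $P=\{l\}$ gives

$$\gamma\le C\varepsilon\, l^{-3},\qquad\gamma'\le C\varepsilon\sum_{i>l}i^{-3}.$$

These bounds are summable in $l$. For small $\varepsilon$, the entire greedy and pivot sequences can therefore be coupled to agree with probability at least $0.995$.

**The interval.** Assign disjoint intervals $I_x\subset[0,1]$ to the points, so that $I_{a_j},I_{b_j},I_{c_j}$ have lengths of order $j^{-2}$ and converge to $1,\tfrac12,0$. Let $\phi_x$ be a rescaled copy of a fixed smooth bump, supported in $I_x$, with $\int\phi_x^2=1$. Define

$$\ell(u,u')=\sum_l\omega_lF_l(u)F_l(u'),\qquad F_l=\sum_xf_l(x)\phi_x .$$

Each derivative of $F_l$ is bounded by a polynomial in $l$, so $\ell$ is $C^\infty$.

If $Y$ is a Gaussian process with covariance $\mathrm L$, then $\sum_xY_x\phi_x$ has covariance $\ell$. Observing it where $\phi_x\ne0$ is equivalent to observing $Y_x$, and its posterior variance on $I_x$ is $\phi_x^2\,v(x\mid S)$. The intervals visited by the greedy sampler for $\ell$ thus follow the greedy sampler for $\mathrm L$. Positions differ from the assigned values by a quantity tending to zero, which proves both limits.

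Applying Fatou's lemma to two independent runs gives

$$\liminf_k\operatorname{Var}\Big(\frac1k\sum_{i\le k}x_i\Big)\ge\frac{0.49^2}{16^2}>\frac1{1100}.\qquad∎$$

### A.4 Proof of Theorem 2

**Parameters.** Fix an integer $n_1$ so large that $n_2=\lceil3\cdot0.78^{-n_1}\rceil$ satisfies $n_2\,0.75^{n_1}\le1/8$. For a large power of two $K$, put

$$h=\lceil\log_2\log_2K\rceil,\qquad m=2n_1n_24^h,\qquad\theta=K^{-2m-2}.$$

Let $I$ be the least integer with $4^{1-I}\le\theta/m$. Let $\nu$ be the least positive integer with $I(4/5)^{\nu^2}\le1/K$. Then $m=O(\log^2K)$, $I=O(\log^3K)$ and $\nu^2=\Theta(\log K)$.

**Wires.** A *wire* is a fixed function on $\mathbb X$. It *holds 1* if its strength is at least $1$, and *holds 0* if its strength lies in $(0,\theta]$.

Wires awaiting use will have residuals with disjoint supports. Each operation consumes its input wires. Its pivots and output residuals lie in the supports of its input residuals or among its own fresh points. By Eq. (3), it preserves disjointness and leaves all other wires unchanged.

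Each operation has an intended behaviour, which it follows except with a small conditional probability. We couple the true run with the run in which every step behaves as intended, and add up these probabilities.

**AND and OR.** For AND, duel $g$ with $g'$ and output $g$. This can be wrong only if the inputs differ and the pivot is drawn from the weaker one, which has probability at most $\theta$. For OR, output $g+g'$ without adding a feature. The strengths add.

We use OR only in read-once formulas with at most $m$ leaves, whose zero leaves have strength at most $\theta/m$. By induction, a false subformula with $j$ leaves has strength at most $j\theta/m$, so it holds 0.

**Lemma 4 (ramp).** *Let $y$ have strength $s\in(0,4]$. Using $(I+1)\nu^2$ features and fresh points, one can produce a wire that, up to an error probability $1/K$, has strength in $(0,\theta/m]$ with probability*

$$Q(s)=\prod_{i=0}^I\Big(1+\frac{s}{\nu^24^i}\Big)^{-\nu^2}$$

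*and otherwise holds 1. Moreover $|Q'|\le4/3$, and $Q(s)\to e^{-4s/3}$ as $K\to\infty$.*

*Proof.* For $i=0,\dots,I$ in turn, duel $y$ with $\nu^2$ functions $\nu2^ie_x$, each on a fresh point $x$. Output $2^{-I}y$.

With probability $Q(s)$, no pivot is drawn from $[y]$, and the output has strength $4^{-I}s\le\theta/m$. Otherwise the strength of $y$ becomes $\nu^24^i$ in some phase $i$. From there, each duel of phase $i+1$ raises it to $\nu^24^{i+1}$ with probability $1/5$, and it keeps that value for the rest of the phase. Except with probability $I(4/5)^{\nu^2}\le1/K$, the output has strength $\nu^2\ge1$. The last two claims follow from the product formula. ∎

**Lemma 5 (gate).** *For large $K$, there is an operation with $O(\log^6K)$ features and fresh points that turns two wires holding bits into two wires that each hold their NAND, except with probability $O(m/K)$.*

*Proof.* Let $y$ be the AND of the inputs. For $i=1,\dots,m$, probe $y$ with a block $\{a_i,b_i,c_i\}$, using $w=2$ and $t=K^{-i}$. Then append $y$ itself as a feature.

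Suppose $y$ holds 0. Then $q\le K^{-2}$ in each probe, so outcome 2 occurs except with probability $2K^{-2}$. Each block receives a pivot $x$ from $\alpha_i$ and then one from $\psi_x$. The pivot of the final feature lies outside the blocks.

Suppose $y$ holds 1. Inductively, its strength before probe $i$ is at least $K^{-2(i-1)}$. So outcome 1 occurs except with probability $2K^{-2}$, and leaves strength at least $2K^{-2i}$. Each block receives a pivot $x$ from $\beta_i$. Its second pivot is drawn from $\psi_x$, by the next probe or by the final feature.

In the intended run the blocks are therefore independent given the bit, and each has exactly one point left over. Given a first pivot in $\{a_i,b_i\}$, the second pivot avoids $c_i$ with probability $1/5$. A draw from $\beta_i$ equals $b_i$ with probability $1/5$. Hence $c_i$ is left over with probability $1/5$ if $y$ held 0, and $1/25$ if $y$ held 1.

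The span of the features now contains $y$, and thus every $\alpha_i$ and $\beta_i$. Modulo this span, $e_{a_i}\equiv e_{b_i}\equiv2e_{c_i}$. The residual of $e_{a_i}$ is whichever of these three functions is supported on the leftover point. So the wires $e_{a_i}$ have disjoint residuals, of strength $4$ if $c_i$ is left over and $1$ otherwise.

Apply a ramp to each of them. We obtain $m$ independent bits, each equal to 1 with probability

$$p_0=1-\tfrac45Q(1)-\tfrac15Q(4)\qquad\text{or}\qquad p_1=1-\tfrac{24}{25}Q(1)-\tfrac1{25}Q(4),$$

according as $y$ held 0 or 1. These tend to $0.788\ldots$ and $0.746\ldots$, so $p_0\ge0.78$ and $p_1\le0.75$ for large $K$.

An OR of $n_2$ ANDs of $n_1$ such bits then equals the negation of the bit of $y$, with error probability at most $\max(e^{-3},n_20.75^{n_1})\le1/8$. Applying $(B_1\vee B_2)\wedge(B_3\vee B_4)$ to four independent copies turns an error probability $\eta$ into at most $4\eta^2$. After $h$ iterations the error is at most $2^{-2^h}\le1/K$. The resulting read-once formula has $m/2$ leaves. Evaluate it on each half of the bits.

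In total we used $O(m)$ probes, ramps and duels, each with error probability $O(1/K)$. ∎

**The circuit.** Rewrite the circuit, with its outputs negated, using constants and NAND gates with two inputs and two equal outputs, so that every wire is used at most once. This gives size $O(n)$ and depth $O(d\log n)$. Implement its components as follows.

- A constant is $e_x$ or $K^{-m-1}e_x$, for a fresh point $x$.
- A fair bit is a ramp applied to $\sigma e_x$, for a fresh $x$. Here $\sigma\in(0,2]$ is a multiple of $1/K$ with $|Q(\sigma^2)-1/2|\le6/K$. It exists by Lemma 4 and can be found by bisection.
- A gate is given by Lemma 5.
- Output wire $i$ is duelled with $e_{z_i}/K$, for a fresh point $z_i$. Except with probability $K^{-2}$, the pivot is $z_i$ exactly when the wire holds 0. No other operation can draw $z_i$.

The indicators of the $z_i$ in the pivot set are within distance $O(nm/K)$ of $\mu$. Take $K$ to be a sufficiently large constant multiple of $(n/\delta)^2$, rounded up to a power of two. Then both this distance and the probability of any unintended step are at most $\delta/4$, and $N=O(n\log^6K)$.

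**The kernel.** In every intended run, each feature has a residual of norm at least $2^{-I}/K$ when it is processed. In particular, the features are linearly independent. Their norms are at most $M:=K2^I$.

Put two features in the same level if their components have the same depth and they have the same position within their components. Order the levels by depth and then by position. Components of equal depth act on disjoint sets of points, so the residuals within a level have disjoint supports. There are $T=O(d\log n\log^6K)$ levels.

Lemma 2, applied with $\delta/4$, gives a kernel with total error at most $\delta$ and $\log\kappa=O(T^3\log M)=(d\log(n/\delta))^{O(1)}$. Its entries are dyadic rationals whose length obeys the same bound. ∎

### A.5 Proofs of the Corollaries

**Corollary 1.** Every distribution on $\{0,1\}^r$ is a limit of output laws of circuits, so the first claim follows from Theorem 2.

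For the second, note that the law of $G_k$ is continuous in total variation at every kernel matrix of rank at least $k$. Indeed, each sequence of positive probability has a probability that is continuous in the matrix, and these probabilities sum to one.

Write the matrix of Theorem 2 as $\mathrm L_{xx'}=\langle u_x,u_{x'}\rangle$ with $u_x\in\mathbb R^k$. Take the points $u_0+\eta u_x$, together with $n_0$ copies of the centre $u_0$ of $[0,1]^k$. For the square-exponential kernel with length-scale $\lambda$, the first draw is a copy of $u_0$ with probability $n_0/(n_0+N)$. The other copies then have variance zero, and the remaining posterior covariance is

$$e^{-\eta^2(\|u_x\|^2+\|u_{x'}\|^2)/2\lambda^2}\big(e^{\eta^2\langle u_x,u_{x'}\rangle/\lambda^2}-1\big)=\frac{\eta^2}{\lambda^2}\big(\mathrm L_{xx'}+O(\eta^2)\big).$$

Eq. (1) is invariant under scaling. For large $n_0$ and small $\eta$, the next $k$ draws therefore approximate the greedy sample for $\mathrm L$. By continuity, coincident points can be moved slightly apart. ∎

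**Corollary 2.** Apply Theorem 2 with $\delta=0.1$ to a circuit of size $O(r)$ and depth $O(\log r)$ that copies one fair bit to $r$ outputs. Then $r\le k=O(r\log^6r)$. For $A=\{z_1,\dots,z_r\}$, the count $|G_k\cap A|$ equals each of $0$ and $r$ with probability at least $0.4$. Its variance is at least $0.16\,r^2$. ∎

**Corollary 3.** For a formula in $j$ variables, apply Theorem 2 with $\delta=2^{-j-2}$. Rounding $2^j\Pr(z_1\in G_k)$ gives the number of satisfying assignments.

For the second claim, apply Theorem 2 with $\delta=0.1$ to a circuit with constant inputs. Evaluating such circuits is P-complete (Ladner, 1975). All gates use the same template, and the output wires of a gate are functions of its own fresh points. Each feature is therefore determined by one component and its immediate predecessors. The rewriting of the circuit, the depths, the weights and the sum $\sum_l\omega_lf_lf_l^\top$ are all computable in NC. A sampler with error $1/5$ decides the circuit value with error at most $0.3$. ∎

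### A.6 Proof of Theorem 3

Put $Z(S)=\sum_xv(x\mid S)$ and $\tau_i=\operatorname{tr}\mathrm L-i\lambda_{\max}$. Conditioning on one more point subtracts from the posterior covariance a positive semi-definite matrix of rank at most one that is dominated by $\mathrm L$. It thus lowers $Z$ by at most $\lambda_{\max}$. In particular, $Z(S)\ge\tau_{|S|}>0$ for $|S|<k$.

Let $S,S'$ have size $i<k$, and let $\Delta=|S\setminus S'|$. Both $v(\cdot\mid S)$ and $v(\cdot\mid S')$ dominate $v(\cdot\mid S\cup S')$. The next draws can therefore be coupled to agree with probability at least

$$\frac{Z(S\cup S')}{\max(Z(S),Z(S'))}\ge1-\frac{\Delta\lambda_{\max}}{\tau_i}.$$

Agreement leaves $\Delta$ unchanged, and disagreement raises it by at most one. One step thus multiplies $\mathbb E\Delta$ by at most $1+\lambda_{\max}/\tau_i=\tau_{i-1}/\tau_i$.

Consider two runs whose first $j$ points differ only in $x_j$. The product telescopes, so at the end $\mathbb E\Delta\le\tau_{j-1}/\tau_{k-1}\le1/(1-\rho)$. Their values of $\Phi$ differ by at most $\Delta$. Hence, given $x_1,\dots,x_{j-1}$, the quantity $\mathbb E[\Phi\mid x_1,\dots,x_j]$ ranges over an interval of length at most $1/(1-\rho)$.

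Each of the $k$ martingale increments therefore has variance at most $1/(4(1-\rho)^2)$, which gives the variance bound. The Azuma–Hoeffding inequality gives the tail bound. ∎
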